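# Learning How to Separate by Chance and by Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sep-identifier reads examples of two disjoint sets and converges to a program separating them. This work asks whether the random choices of such a learner can be replaced by finitely many deterministic learners, as Pitt showed for learning total recursive functions. The question is studied under each of the five constraints of Jain and Stephan. Constraints on the behaviour of a learner are imposed on all inputs and for all outcomes of its random choices.

Chance adds nothing to Popperian or confident separation. Pitt's theorem carries over to unconstrained separation and to separation by a total final program. It fails for the remaining two constraints, and these give the two main results.

(1) There is a class which can be separated conservatively with every probability below 1, but by no finite team of conservative learners. All inclusions between probabilistic and team criteria of conservative separation are determined. In particular, one conservative team can simulate another only by copying, deleting and adding members.

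(2) For set-driven separation, any two probabilities up to 2/3 differ in power. If $m/n>3/5$ and $m'/n'>1/2$, then $m$ successes out of $n$ can be turned into $m'$ successes out of $n'$ exactly when there is a homomorphism between the Kneser graphs $K(m,2m-n)\to K(m',2m'-n')$.

## 1 Introduction

Suppose that a learner is shown more and more objects of two kinds and has to find a rule telling them apart. It need not describe either kind, and its rule may do anything on objects of neither kind. Jain and Stephan [11] formalized this task within Gold's model of learning in the limit [8] and called it *sep-identification*. They determined the implications between five constraints on the learner. Their hardest results show that conservative and set-driven separation are incomparable.

The learners in [11] are deterministic. For total recursive functions, Pitt [14] proved that learning with probability $p$ is equivalent to learning by a team of $\lfloor 1/p\rfloor$ machines of which one succeeds; see also [15,17]. Conservativeness does not restrict the learning of total functions [19].

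Separation differs in one respect: two correct answers to the same problem need not agree. We show that this destroys Pitt's equivalence for exactly two of the five constraints, namely conservativeness and set-drivenness.

Two examples illustrate the outcome. A conservative team in which 98 of 100 members succeed cannot in general be replaced by two conservative learners of which one succeeds. A set-driven team in which 5 of 8 succeed can be replaced by one in which 3 of 5 succeed, but not by one in which 2 of 3 succeed. The reason is that the Petersen graph has chromatic number 3.

Other departures from Pitt's theorem are known; Ambainis [2] surveys them. Probabilities near 1 can help when mind changes are bounded [20]. Meyer [13] showed that they can also help in learning indexed families under monotonicity constraints with restricted hypothesis spaces. For learning languages from text, Jain and Sharma [10] showed that no team with success ratio 1/2 captures probability 1/2. In Popperian one-shot learning, on the other hand, each probability is matched by a suitable team [3]. Our conservative result restricts neither mind changes nor hypotheses, and it holds against teams of every size and every success ratio.

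Several tools are borrowed. These are locking sequences [4], the search for the least stabilizing sequence [7], the amalgamation of programs [5] and Pitt's method of guessing the probability of convergence [14]. Section 3 combines the nested diagonalization of Smith [17] with an idea of [11, Theorem 15]: on a finite pair, a set-driven learner has no time to correct itself. Graph colourings were encoded by conflicting partial functions in [1].

**Notation.** Recursion-theoretic notation follows [16]. In particular, $\varphi$ is an acceptable numbering and $\langle\cdot,\cdot\rangle$ is a pairing function. The recursion theorem is used in the form which provides arbitrarily large fixed points.

A pair $(L,L')$ of disjoint sets is identified with the partial function $\psi$ which is 0 on $L$, 1 on $L'$ and undefined elsewhere. We call $\psi$ a *target*. An index $e$ *fits* $\psi$ if $\varphi_e$ extends $\psi$. Finite functions are always $\{0,1\}$-valued, and the *table* of a finite function is a canonical index for it. A target is *anchored* if it maps 0 to 0 and 1 to 1.

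**Definition 1** [11] A *doubletext* for $(L,L')$ consists of a text for $L$ and a text for $L'$, read in parallel. Texts may contain pauses. The letters $\sigma,\tau$ denote finite initial parts of doubletexts, and $\mathrm{content}(\sigma)$ is the finite function displayed by $\sigma$. An extension $\tau\supseteq\sigma$ is *within* $\psi$ if $\mathrm{content}(\tau)\subseteq\psi$.

**Definition 2** Let $\Omega=\prod_{k\ge1}\{1,\dots,k\}$, and let $\mu$ be the product of the uniform measures.

(a) A *machine* $M$ computes from $\sigma$ and an oracle $\omega\in\Omega$ a value $M^\omega(\sigma)\in\mathbb N\cup\{?\}$. It halts for all $\sigma$ and $\omega$.

(b) $M^\omega$ *succeeds* on a doubletext for $\psi$ if its outputs converge to an index which fits $\psi$.

(c) $M$ *learns $\psi$ with probability $p$* if, on every doubletext for $\psi$, the successful $\omega$ have measure at least $p$.

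(d) A *team of $n$* is a machine which reads only the $n$th coordinate of $\omega$. The $n$ values of this coordinate are its *members*.

By compactness, one can compute from $\sigma$ a finite partition of $\Omega$ into clopen sets on each of which $M^\omega(\sigma)$ is constant. Clopen sets are finite objects and have computable rational measures.

## 2 The Criteria of Probabilistic Separation

**Definition 3** The following conditions from [11] are required for every $\omega$.

(a) $M$ is *Popperian* if every index it outputs is total.

(b) $M$ is *confident* if $M^\omega$ converges on every doubletext.

(c) $M$ is *set-driven* if $M^\omega(\sigma)$ depends only on $\omega$ and $E=\mathrm{content}(\sigma)$. We then write $M^\omega(E)$.

(d) $M$ is *conservative* if $M^\omega(\tau)\in\{e,?\}$ whenever $\sigma\subseteq\tau$, $M^\omega(\sigma)=e$ and $e$ fits $\mathrm{content}(\tau)$.

These criteria are called Pop, Conf, Sd and Consv. The criterion Sep has no constraint. The criterion Recsep counts a run as successful only if its final index is also total.

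For a criterion $I$, let $I\langle p\rangle$ consist of those classes of pairwise disjoint sets for which one $I$-machine learns every ordered pair of distinct members with probability $p$. The collection $I[m,n]$ is defined in the same way, with a team of $n$ and $p=m/n$. We write $I$ for $I[1,1]$.

**Remark 4** For $1\le b\le a$, the Kneser graph $K(a,b)$ has the $b$-element subsets of $\{1,\dots,a\}$ as vertices, and disjoint sets are adjacent. We write $G\to H$ if there is a homomorphism from $G$ to $H$. Two results for $a\ge2b$ are used.

- An independent set of $K(a,b)$ contains at most the fraction $b/a$ of the vertices (Erdős, Ko and Rado [6]).
- The chromatic number of $K(a,b)$ is $a-2b+2$ (Lovász [12]).

Which Kneser graphs map to which is the subject of Stahl's conjecture [9,18].

**Theorem 5** *Let $0<p,q\le1$, $1\le m\le n$ and $1\le m'\le n'$.*

(a) *$\mathrm{Pop}\langle p\rangle=\mathrm{Pop}$ and $\mathrm{Conf}\langle p\rangle=\mathrm{Conf}$. For $I\in\{\mathrm{Sep},\mathrm{Recsep}\}$, $I\langle p\rangle=I[1,\lfloor1/p\rfloor]$.*

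(b) *If $p>2/3$, then $\mathrm{Sd}\langle p\rangle=\mathrm{Sd}$. If $p\le2/3$, then $\mathrm{Sd}\langle p\rangle\subseteq\mathrm{Sd}\langle q\rangle$ iff $q\le p$.*

(c) *If $p<2/3$ and $p\ne1/2$, then $\mathrm{Sd}\langle p\rangle\subseteq\mathrm{Sd}[m',n']$ iff $n'/m'\ge\lfloor1/p\rfloor+1$.*

(d) *If $m/n>3/5$ and $m'/n'>1/2$, then $\mathrm{Sd}[m,n]\subseteq\mathrm{Sd}[m',n']$ iff $K(m,2m-n)\to K(m',2m'-n')$.*

(e) *$\mathrm{Consv}\langle p\rangle\subseteq\mathrm{Consv}\langle q\rangle$ iff $q\le p$, and $\mathrm{Consv}[m,n]\subseteq\mathrm{Consv}\langle q\rangle$ iff $q\le m/n$.*

(f) *$\mathrm{Consv}[m,n]\subseteq\mathrm{Consv}[m',n']$ iff $n'-m'\ge(n-m)\lceil m'/m\rceil$.*

(g) *$\mathrm{Consv}\langle1\rangle=\mathrm{Consv}$. There is a class which lies in $\mathrm{Consv}\langle p\rangle$ for all $p<1$ but in no $\mathrm{Consv}[m,n]$. Relative to almost every oracle, this class has a deterministic conservative sep-identifier.*

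*All non-inclusions are witnessed by classes of recursively enumerable sets. The witnesses for* (e), (f) *and* (g) *belong to* Sd.

Parts (e)–(g) decide every inclusion for conservative separation. For set-driven separation, we do not determine the teams needed at $p=1/2$ and $p=2/3$, nor all inclusions between teams of smaller success ratio.

This section proves the inclusions. The non-inclusions are proved in Sections 3 and 4.

**Definition 6** A *candidate* for $M$ is a pair $(\sigma,S)$ where $S$ is clopen and $M^\omega(\sigma)\ne{?}$ for all $\omega\in S$. These finitely many indices are its *hypotheses*. The candidate is *$\delta$-stable on $\psi$* if $\mathrm{content}(\sigma)\subseteq\psi$ and, for every $\tau\supseteq\sigma$ within $\psi$,
$$\mu\{\omega\in S: M^\omega(\tau)\ne M^\omega(\sigma)\}\le\delta .$$

An index is called *correct* if it fits the target and, in the case of Recsep, is total.

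**Proposition 7** *Let $M$ learn $\psi$ with probability $p$, and let $\delta>0$.*

(a) *Every $\sigma_0$ within $\psi$ extends to a $\delta$-stable candidate $(\sigma,S)$ with $\mu(S)\ge p-\delta$ whose hypotheses are all correct.*

(b) *In a $\delta$-stable candidate, the $\omega$ with incorrect hypotheses have measure at most $1-p+\delta$.*

(c) *If a $\delta$-stable candidate $(\sigma,S)$ has no correct hypothesis, then there is a $2\delta$-stable candidate of measure at least $\mu(S)+p-2\delta$.*

**Proof.** (a) For $\sigma\subseteq\tau$ within $\psi$, let $C(\sigma,\tau)$ be the clopen set of those $\omega$ for which $M^\omega(\sigma)$ is correct and $M^\omega$ is constant from $\sigma$ to $\tau$.

Suppose that every $\sigma\supseteq\sigma_0$ has an extension $\tau$ with $\mu(C(\sigma,\tau))<p-\delta$. Alternating such extensions with new data gives a doubletext $\sigma_0\subseteq\tau_0\subset\sigma_1\subseteq\tau_1\subset\cdots$ for $\psi$. A successful $\omega$ lies in almost all $C(\sigma_k,\tau_k)$. By Fatou's lemma the probability of success is at most $p-\delta$, a contradiction.

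So some $\sigma\supseteq\sigma_0$ has $\inf_\tau\mu(C(\sigma,\tau))\ge p-\delta$. Take $\tau$ within $\delta$ of this infimum. Then $(\tau,C(\sigma,\tau))$ is the required candidate.

(b) Fix a doubletext for $\psi$ which extends $\sigma$. A successful $\omega\in S$ with an incorrect hypothesis disagrees with that hypothesis at almost all times. By stability and Fatou's lemma, such $\omega$ have measure at most $\delta$.

(c) Obtain $(\tau,S')$ with $\tau\supseteq\sigma$ from (a). The set $S''=\{\omega\in S:M^\omega(\tau)=M^\omega(\sigma)\}$ is disjoint from $S'$ and has measure at least $\mu(S)-\delta$. Take $(\tau,S'\cup S'')$. ∎

For a team of $n$, all these sets are sets of members. With $p=m/n$ and $\delta<1/(2n)$, one sees that the proposition then holds with $\delta=0$.

**The search.** Fix rationals $\alpha$ and $\delta$. Given a finite function $E$ and a number $t$, inspect the first $t$ candidates. Select the first one with $\mu(S)\ge\alpha$ and $\mathrm{content}(\sigma)\subseteq E$ which satisfies the inequality of Definition 6 for all $\tau\supseteq\sigma$ within $E$ of length at most $|\sigma|+t$. There may be none. The search has two properties.

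- Let $E$ increase to $\psi$ and $t\to\infty$. If $\psi$ has a $\delta$-stable candidate of measure at least $\alpha$, the search converges to the first such candidate.
- If $M$ is set-driven and $t=\mathrm{card}(E)$, any selected candidate is $\delta$-stable on $E$.

Set-driven learners below use $t=\mathrm{card}(E)$. The others use the length of their input.

To *amalgamate* a finite list of indices, delete those seen within $t$ steps to contradict $E$. Then output the program which runs the remaining ones in parallel and returns the first value found, truncated to $\{0,1\}$. For a fixed list these outputs converge. Their limit is correct if the list contains a correct index.

**Proposition 8** *Theorem 5(a) holds, and $\mathrm{Sd}\langle p\rangle\subseteq\mathrm{Sd}[1,\lfloor1/p\rfloor+1]$.*

**Proof.** The outputs of a Popperian machine form a recursively enumerable set of total programs. This set contains a separator for each pair learned with positive probability. So identification by enumeration applies, as in [11, Theorem 8].

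Let $M$ be confident and let $\alpha$ be rational with $1-p<\alpha<1$. Find the least time $s$ such that $M^\omega$ has been constant since $s$ on a set of measure at least $\alpha$, and amalgamate the indices output at time $s$. This converges on every doubletext. If the probability of success is at least $p$, some successful run is constant from the final $s$ on. So the list contains a correct index.

For Sep and Recsep, put $\rho=\lfloor1/p\rfloor$. Choose rationals $\alpha$ and $\delta_k=2^k\delta_0>0$ with $1/(\rho+1)<\alpha\le p-\delta_{\rho+1}$. For $1\le k\le\rho$, member $k$ searches for a $\delta_k$-stable candidate of measure at least $k\alpha$ and amalgamates its hypotheses.

Consider the largest $k\le\rho+1$ for which such a candidate exists. Then $k\ge1$ by Proposition 7(a), and $k\le\rho$ because $(\rho+1)\alpha>1$. By Proposition 7(c) and maximality, the candidate found by member $k$ has a correct hypothesis. The reverse inclusion follows from $1/\rho\ge p$.

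With $t=\mathrm{card}(E)$, the same members are set-driven and cover the infinite targets. One further member outputs tables and covers the finite targets. ∎

**Proposition 9** *If $p>2/3$, then $\mathrm{Sd}\langle p\rangle=\mathrm{Sd}$. Under the assumptions of Theorem 5(d), a homomorphism yields the inclusion.*

**Proof.** All learners in this proof output the table of $E$ when their search finds nothing.

For the first claim, choose rationals $\alpha$ and $\delta>0$ with $2(1-p+\delta)<\alpha\le p-\delta$. Having selected $(\sigma,S)$, output the program which returns a value once the hypotheses of more than half of $S$, by measure, have returned it. By Proposition 7(b), this is correct whenever the candidate is $\delta$-stable on the target. The two properties of the search cover infinite and finite targets, respectively.

For the second claim, let $b=2m-n$ and $b'=2m'-n'$, and let $f:K(m,b)\to K(m',b')$ be a homomorphism. We use $\delta=0$. A stable candidate has at most $n-m$ members with incorrect hypotheses. The new team has two kinds of members.

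- There are $n'-m'$ *reserves*. They search for a candidate with exactly $m+b$ members and take its majority vote. This is correct for a stable candidate, since $m/n>3/5$ gives $m+b>2(n-m)$.
- There are $m'$ *front members*. They search for a candidate with exactly $m$ members, which they number $1,\dots,m$. The program of front member $i$ returns $y\in\{0,1\}$ once the members voting for $y$ either number more than $n-m$ or contain a $b$-set $V$ with $i\in f(V)$.

A stable front candidate contains a $b$-set $V$ of correct members. The voters for a wrong value number at most $n-m$ and are disjoint from $V$. Since $f$ is a homomorphism, the $b'$ front members in $f(V)$ are correct.

Suppose that the target is finite or has a stable candidate with $m+b$ members. Then all reserves succeed, and there are at least $b'+n'-m'=m'$ successes.

Otherwise, Proposition 7(c) shows that the final front candidate has fewer than $b$ incorrect members. It therefore has more than $n-m$ correct ones, and all $m'$ front members succeed. ∎

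**Proposition 10** *$\mathrm{Consv}\langle1\rangle=\mathrm{Consv}$, and the inequality in Theorem 5(f) yields the inclusion.*

**Proof.** List the indices output on the given doubletext, for all $\omega$, in order of first appearance. Cross out $e$ when some run outputs $e$ and later another index. Conjecture the first index not crossed out, or ? if there is none.

An index is crossed out only if it does not fit the data, so this learner is conservative. A correct index appears and is never crossed out. Every incorrect index on the list is output with positive probability, so some successful run abandons it. Hence the learner succeeds.

For the second claim, let $k=\lceil m'/m\rceil$. Take $k$ copies of each member and delete $km-m'$ of the copies. At least $m'$ of the remaining $m'+k(n-m)$ succeed. Add members which always output ?. ∎

It is convenient to diagonalize with single targets. The next result assembles these into a class of disjoint sets. *Column $x$* is the set $\{\langle x,y\rangle:y\in\mathbb N\}$.

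**Proposition 11** *Let $I\in\{\mathrm{Sd},\mathrm{Consv}\}$, and let $N_0,N_1,\dots$ be a recursive sequence of $I$-machines. For $x$ in an arbitrary set $X$, let $\psi_x$ be an anchored partial-recursive target. Let $\mathcal C$ consist of the sets $\{\langle x,y\rangle:\psi_x(y)=i\}$ with $x\in X$ and $i\in\{0,1\}$.*

*There is an $I$-machine $N$ which always succeeds on two sets of $\mathcal C$ from different columns. On the two sets of column $x$, in either order, it succeeds whenever $N_x$ succeeds on the corresponding doubletext for $\psi_x$. If all $N_x$ are teams of $n$, so is $N$.*

**Proof.** $N$ outputs ? unless each of the two texts has shown a non-empty subset of a single column. If the columns differ, it outputs the characteristic function of the second column.

If both columns are $x$, it waits for $\langle x,0\rangle$, which tells it the order of the two sets. From then on it runs $N_x$ on the decoded input and translates the output back. After an index has been output in one of these two cases, the other case cannot arise. Thus both constraints are preserved. ∎

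Conversely, let $M_x$ be a program to be defeated in column $x$. Its *restriction* to that column codes its input into the column, runs $M_x$, and replaces an output $e$ by an index for $y\mapsto\varphi_e(\langle x,y\rangle)$. Restriction is effective and preserves success, both constraints and team size. So $M_x$ fails on $\mathcal C$ if its restriction fails on $\psi_x$.

## 3 Diagonalizing Against Set-Driven Machines

Both diagonalizations use the following tree. A *node* is a finite sequence of numbers, and $\lambda$ is the empty one. Identify $\mathbb N$ with the set of *points* $(u,i)$, where $u$ is a node and $i\in\mathbb N$, so that $0=(\lambda,0)$ and $1=(\lambda,1)$. The point $(u,0)$ is the *key* of $u$. Put
$$C_u=\{(v,i):v\supseteq u\},\qquad R_u=\{(v,i):v\supsetneq u\}.$$

If $\varphi_c(0)$ halts, read its value as the code of a finite function and restrict that function to $C_{uc}$. Let $A_u$ be the union of these restrictions over all $c$. It is partial-recursive uniformly in $u$, and its domain is a subset of $R_u$. Write $A_{u,t}$ for the finite part enumerated by stage $t$.

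By the recursion theorem, a program $c$ can search for a finite function on $C_{uc}$ and put it into $A_u$ by halting. In particular, $A_u$ is infinite.

The next result forces a set-driven machine to answer many conflicting finite targets with one hypothesis.

**Proposition 12** *Let $\rho=\lfloor n/m\rfloor$, $a=\rho m$ and $b=a-(n-m)$, and let $q,\varepsilon>0$ be rational. From any program $M$ one can compute a set-driven team $N$ of $n$ with the following property.*

*Suppose that $M$ is a set-driven machine which learns with probability $q$ every anchored partial-recursive target learned by $m$ members of $N$. Then there are clopen sets $S$ and $S_V\subseteq S$, for the vertices $V$ of $K(a,b)$, such that*
$$\mu(S)\ge\rho q-\varepsilon,\qquad \mu(S-S_V)\le1-q,\qquad S_V\cap S_{V'}=\emptyset\ \text{ if }V\cap V'=\emptyset .$$
*If $M$ is a team, these are sets of members.*

**Proof.** Number the vertices $1,\dots,\ell$, so that $(w,V)$ denotes a point. For a node $w$, let $\theta_{w,V}$ map $(w,V)$ to 1, and map $(w,V')$ to 0 for every vertex $V'$ disjoint from $V$.

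**Construction of $N$.** Members $j>a$ always output tables. The others form groups $0,\dots,\rho-1$ of $m$ members each.

On input $E$, group $r$ *selects* the least node $u$ of length $r$ such that the key of $u$ is in the domain of $E$ and, for no entry $c$ of $u$, $\varphi_c(0)$ halts within $\mathrm{card}(E)$ steps. If there is no such node, its members output the table of $E$. Otherwise member $j$ outputs the program $H(u,F,j)$ below, where $F$ is the part of $E$ outside $R_u$.

Consider a node $w$ and an anchored finite function $D$ which is undefined at all points $(w,V)$. Put $D_V=D\cup\theta_{w,V}$. The pair $(w,D)$ is a *trap at stage $t$* if its code is below $t$ and the following hold.

(T1) Whenever a group selects $u$ on some $D_V$, the functions $A_{u,t}$ and $D_V$ are compatible.

(T2) Within $t$ steps one verifies that $M^\omega(D_V)$ is defined for all $\omega$ and $V$, and that the set $S$ of those $\omega$ for which it does not depend on $V$ has measure at least $\rho q-\varepsilon$. Here $M$ is run on a canonical listing of $D_V$.

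On input $x$, the program $H(u,F,j)$ returns $F(x)$ if this is defined. Otherwise it goes through stages $t=0,1,\dots$ as follows.

1. If $A_{u,t}(x)$ is defined, return it.
2. Otherwise, if there is a trap at stage $t$, take the least one, $(w,D)$. Return $D(x)$ if this is defined, 1 if $x=(w,V)$ with $j\in V$, and 0 in all other cases.

Only the hypotheses run $M$. So $N$ is total and set-driven for every program $M$.

**A trap gives the conclusion.** Let $(w,D)$ be the least trap at the first stage which has one. By (T1), every member $j\in V$ outputs on $D_V$ an index which fits $D_V$. So do the $n-a$ members which output tables. These are $b+n-a=m$ members, so $M$ learns $D_V$ with probability $q$.

Let $S_V$ consist of those $\omega\in S$ for which $M^\omega(D_V)$ fits $D_V$. Since $M$ is set-driven, $\mu(S-S_V)\le1-q$. For disjoint $V$ and $V'$, the functions $D_V$ and $D_{V'}$ conflict at $(w,V)$. Hence $S_V\cap S_{V'}=\emptyset$.

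**A trap exists.** Assume that there is none. Then $H(u,F,j)$ computes $F\cup A_u$. Put $\delta=\varepsilon/(\rho(\ell+1))$. We construct nodes $u_r$ of length $r$ and anchored finite functions $F_r$ with these properties:

- $\varphi_c(0)$ diverges for every entry $c$ of $u_r$.
- The domain of $F_r$ contains the key of $u_r$ and is disjoint from $R_{u_r}$.
- Every node occurring in $F_r$ is a prefix of $u_r$ or has an entry $c$ for which $\varphi_c(0)$ halts.

Start with $u_0=\lambda$ and $F_0=\{0\mapsto0,1\mapsto1\}$.

Let $r<\rho$. On the infinite target $\psi_r=F_r\cup A_{u_r}$, group $r$ eventually selects $u_r$ and succeeds. So $M$ learns $\psi_r$ with probability $q$. Proposition 7(a) gives a $\delta$-stable candidate $(\sigma_r,S_r)$ with correct hypotheses, with $\mu(S_r)\ge q-\delta$, and with $G_r=\mathrm{content}(\sigma_r)\supseteq F_r$.

By the recursion theorem, choose $c$ such that $C_{u_rc}$ misses the domain of $G_r$ and $\varphi_c(0)$ returns the first finite function $E$ on $C_{u_rc}$ found to satisfy one of the following:

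- $\mu\{\omega\in S_r:M^\omega(G_r\cup E)\ne M^\omega(G_r)\}>\delta$.
- Some hypothesis of the candidate converges at a point of $E$ to a different value.

Such an $E$ would be part of $\psi_r$, contradicting stability or correctness. So there is none. In particular, the hypotheses of the candidate are undefined on all of $C_{u_rc}$. Put $u_{r+1}=u_rc$ and $F_{r+1}=G_r\cup\{(u_{r+1},0)\mapsto0\}$. The three properties are preserved.

Now let $w=u_\rho$. Form $D$ by adding to $F_\rho$ so many points $(w,i)$ with $i>\ell$, all with value 0, that each group $r$ selects $u_r$ on every $D_V$. This is possible by the three properties.

For each $r<\rho$, the function $D_V$ is the union of $G_r$ and a finite function on $C_{u_{r+1}}$. Since $G_r\subseteq\psi_r$ and $A_{u_r}$ is undefined on $C_{u_{r+1}}$, condition (T1) holds at every stage. Moreover, the set
$$S'_r=\{\omega\in S_r:M^\omega(D_V)=M^\omega(G_r)\text{ for all }V\}$$
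has measure at least $q-(\ell+1)\delta$.

For $r<s$, the hypotheses of $S'_r$ are undefined at the key of $u_{r+1}$, while those of $S'_s$ are defined there. So these $\rho$ sets are disjoint, and (T2) holds at all large stages. Thus $(w,D)$ is a trap, a contradiction. ∎

**Theorem 13** *Parts* (b), (c) *and* (d) *of Theorem 5 hold.*

**Proof.** The inclusions follow from Propositions 8 and 9 and from copying members. Suppose that the conclusion of Proposition 12 is impossible for some kind of machine. Applying Proposition 11, with one column for each program, then gives a class in $\mathrm{Sd}[m,n]$ which no machine of that kind learns with probability $q$.

Note that $a-2b=2(n-m)-\rho m$. For $m/n\le2/3$ this is non-negative, and it vanishes only at the ratios $1/2$ and $2/3$.

**Verification of (b).** It suffices to treat $m/n\le2/3$ and rational $q>m/n$. For each $\omega$, the vertices $V$ with $\omega\in S_V$ form an independent set. Averaging over $V$ and using the Erdős–Ko–Rado theorem gives
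$$1-q\ \ge\ (1-b/a)\,\mu(S)\ \ge\ q(n-m)/m-\varepsilon .$$
This is false for $\varepsilon<qn/m-1$.

**Verification of (d).** Let $M$ be a team of $n'$, and take $q=m'/n'$ and $\varepsilon<1/n'$. Then $S$ has at least $\rho m'$ members. Fix exactly that many. Each $S_V$ contains at least $b'=(\rho+1)m'-n'$ of them. If $b'\ge1$, choosing $b'$ of them for each $V$ gives
$$K(a,b)\to K(\rho m',b').\tag{$*$}$$
For $\rho=1$, this is the homomorphism in (d).

**Verification of (c).** Let $\rho=\lfloor1/p\rfloor$ and $n'/m'<\rho+1$, so that $b'\ge1$. Choose $m/n\ge p$ with $\lfloor n/m\rfloor=\rho$, $m/n<2/3$ and $m/n\ne1/2$. Then $a>2b$. After multiplying $m$ and $n$ by a large number, $a-2b+2>\rho m'$.

Colouring each vertex by its least element shows that $K(\rho m',b')$ has chromatic number at most $\rho m'$. So $(*)$ contradicts Lovász's theorem. ∎

## 4 Diagonalizing Against Conservative Machines

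A conservative learner cannot abandon a hypothesis merely because it is slow. We give each member of a team points of its own, which may later entitle it to a mind change. A rival hypothesis which converges on the points of all members can be left behind when they all change their minds. A rival hypothesis which waits on the point of one member can be defeated by sacrificing that member.

Fix $m\le n$. The points $(uc,1),\dots,(uc,n)$ are *markers at $u$*, and $j$ is the *owner* of $(uc,j)$. These markers are

- *pending* as long as $\varphi_c(1)$ has not halted,
- *absorbed* if $\varphi_c(1)=0$,
- *released* if $\varphi_c(1)$ halts with another value.

Let $B_u$ agree with $A_u$ on all points other than the markers at $u$. It maps the absorbed markers at $u$ to 0 and is undefined on the other markers at $u$. Its domain is an infinite subset of $R_u$. Let $B_{u,j}$ extend $B_u$ by mapping to 0 all markers at $u$ not owned by $j$. These functions are uniformly partial-recursive.

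**Definition 14** A target $\psi=F\cup B_u\cup Z$ is *admissible* if the following hold.

(A) $F$ is finite and anchored, and its domain is disjoint from $R_u$.

(B) Let $u'$ be a proper prefix of $u$, and let $v$ be the next longer prefix. The released markers at $u'$ occurring in $F$ are exactly $(v,1),\dots,(v,m+d)$. Here $d$ is the number of owners of forever pending markers at $u'$ occurring in $F$.

(C) $Z$ maps finitely many forever pending markers at $u$ to 0. Their set $J$ of owners satisfies $J\subseteq\{1,\dots,m+\mathrm{card}(J)\}\subseteq\{1,\dots,n\}$.

**Proposition 15** *Uniformly in $m$ and $n$, there is a conservative team of $n$ such that, for each admissible target, some $m$ members succeed on all its doubletexts. There is also a deterministic set-driven machine which learns all admissible targets.*

**Proof.** On input $\sigma$, member $j$ forms a *guess* as follows, with $t=|\sigma|$.

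1. Start at $\lambda$. As long as the data contain a marker $(v,i)$ at the current node which is released within $t$ steps, move to the least such $v$. Let $u$ be the node reached.
2. Let $F$ be the part of the data outside $R_u$.
3. Let $P$ be the first set of $\max(0,j-m)$ markers at $u$ which occur in the data, have distinct owners and are still pending after $t$ steps.

The guess is $(u,F,P)$. Its program computes $F\cup B_{u,j}$, except that the enumeration of $B_{u,j}$ is stopped for good when a marker in $P$ ceases to be pending. If there is no such $P$, the guess is *void* and its program is nowhere defined.

Every point is an *excuse* for the void guess. A point $x$ is an excuse for $(u,F,P)$ in each of three cases:

(E1) $x$ lies neither in $R_u$ nor in the domain of $F$.

(E2) $x$ is a released marker at $u$ owned by $j$.

(E3) The enumeration has been stopped, and $x\in R_u$ has not been enumerated.

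Member $j$ starts with its guess on the empty input. It keeps a guess until it finds, within $|\sigma|$ steps, an excuse for it among the data. It then adopts the current guess.

**The team is conservative.** Being an excuse is recursively enumerable, and the program of a guess is undefined on its excuses. So a hypothesis is dropped only when it does not fit the data.

**Enough members succeed.** Let $\psi=F\cup B_u\cup Z$ be admissible. Let $j$ be one of the $m$ members in $\{1,\dots,m+\mathrm{card}(J)\}-J$.

By (B), step 1 always ends at a prefix of $u$, and eventually at $u$. Since $j-m\le\mathrm{card}(J)$, the set in step 3 converges to a set of forever pending markers. So the guesses converge to a program for $F\cup B_{u,j}$. This program fits $\psi$ because $j\notin J$.

It remains to show that each guess made along the way either fits $\psi$ or has an excuse in the domain of $\psi$. This is clear for the void guess. For a guess $(u',F',P')$, take the first case which applies.

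- If a marker in $P'$ ceases to be pending, (E3) applies to almost all points of $B_u$.
- If $u'\ne u$, then $j\le m+d$ for the number $d$ in (B). So $F$ contains an excuse of type (E2).
- If $F'\ne F$, then $F$ contains an excuse of type (E1).
- Otherwise the guess fits $\psi$.

Thus, once the guesses have converged, member $j$ either holds a correct hypothesis or eventually adopts one. It then keeps that hypothesis.

**The set-driven machine.** Perform steps 1 and 2 with $t$ equal to the number of data points. Conjecture $F\cup B_u$, extended by 0 on all markers at $u$. Admissible targets are infinite, so this converges to a correct index. ∎

**Proposition 16** *If a conservative machine $M$ learns every admissible target with probability $q$, then $q\le m/n$. If $M$ is a team of $n'$ and $q=m'/n'$, then $n'-m'\ge(n-m)\lceil m'/m\rceil$.*

**Proof.** We may assume that $M$ repeats its last index instead of returning to ?. This preserves conservativeness and success. Fix a small rational $\eta>0$.

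**Rounds.** A round starts with a node $u$, a sequence $\sigma$ and a clopen set $T$. The node $u$ and $F=\mathrm{content}(\sigma)$ satisfy (A) and (B), and the following holds.

(I) For $\omega\in T$, $M^\omega(\sigma)$ is an index which does not fit $F$. It is kept on every extension of $\sigma$ whose new data lie in $R_u$, whatever their values.

In the first round, $u=\lambda$, $F=\{0\mapsto0,1\mapsto1\}$ and $T=\emptyset$.

During a round we construct, for $d=0,1,\dots,n-m$, admissible targets $\psi_d=F\cup B_u\cup Z_d$ whose sets $J_d$ of owners have $d$ elements. We also construct sequences $\sigma_d\supseteq\sigma$ with $Z_d\subseteq\mathrm{content}(\sigma_d)\subseteq\psi_d$, and clopen sets $Q_d$ such that the following holds.

(II) For $\omega\in Q_d$, $M^\omega(\sigma_d)$ is an index which does not fit $\psi_d$. It is kept on every extension of $\sigma_d$ within $\psi_d$.

Start with $Z_0=\emptyset$, $\sigma_0=\sigma$ and $Q_0=\emptyset$. Each step either passes from $d$ to $d+1$ or starts a new round.

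**Step $d$, for $d<n-m$.** By Proposition 7(a), there are $\tau\supseteq\sigma_d$ within $\psi_d$ and a clopen set $S$ with $\mu(S)\ge q-\eta$ such that $g_\omega=M^\omega(\tau)$ fits $\psi_d$ for all $\omega\in S$. By (I) and (II), $S$ is disjoint from $T$ and from $Q_d$. Conservativeness and (II) give the following.

(III) For $\omega\in S\cup Q_d$, $M^\omega$ is constant on the extensions of $\tau$ within $\psi_d$.

We choose $c$ by the recursion theorem, so large that $C_{uc}$ contains no point of $\tau$. Write $v=uc$, and let $Y$ map the markers $(v,1),\dots,(v,m+d)$ to 0. The computation $\varphi_c(1)$ runs two searches in parallel.

1. Search for $\omega\in S\cup Q_d$ and an extension of $\tau$ within $\psi_d\cup Y$ on which $M^\omega$ changes its output. If this succeeds first, return 0.
2. Wait until the set $S'$ of those $\omega\in S$ whose $g_\omega$ has been seen to fit $Y$ has measure above $\eta$. If this happens first, fix $S'$ and return 1.

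The computation $\varphi_c(0)$ first waits for $\varphi_c(1)=1$. It then searches for a finite function $E$ on $C_v$, containing no marker at $u$, such that some $\omega\in S'$ satisfies one of the following:

- $g_\omega$ converges at a point of $E$ to a different value.
- $M^\omega$ abandons $g_\omega$ on an extension of $\tau$ within $\mathrm{content}(\tau)\cup Y\cup E$.

It returns the first $E$ found.

If $\varphi_c(1)=0$, then $Y$ is absorbed and hence part of $\psi_d$, which contradicts (III). If $\varphi_c(0)$ returns $E$, then $E\subseteq B_u\subseteq\psi_d$. In that case $g_\omega$ fits $\mathrm{content}(\tau)\cup Y\cup E$ for all $\omega\in S'$, which rules out both alternatives. So $\varphi_c(0)$ diverges, and two cases remain.

*Case 1: $\varphi_c(1)=1$.* The markers of $Y$ are released, and the search for $E$ fails. Hence, for $\omega\in S'$, the hypothesis $g_\omega$ is undefined at the key of $v$. It is kept when $Y$, that key and arbitrary data from $R_v$ are added to $\tau$.

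Start a new round with the node $v$, the set $T\cup S'$, and an extension of $\tau$ with content
$$\mathrm{content}(\tau)\cup Y\cup\{(v,0)\mapsto0\}.$$
Condition (I) has just been verified for $S'$. It persists for $T$ because all added data lie in $R_u$. Condition (A) holds by the choice of $c$.

At $u$, the released markers in the new content are those of $Y$, and the forever pending ones are those of $Z_d$. No marker at a shorter node has been added. So (B) holds. The measure of $T$ has grown by more than $\eta$.

*Case 2: $\varphi_c(1)$ diverges.* The markers of $Y$ are pending forever. Since search 1 fails, (III) holds with $\psi_d\cup Y$ in place of $\psi_d$. Since search 2 fails, those $\omega\in S$ whose $g_\omega$ does not fit $Y$ have measure at least $q-2\eta$.

For each of the $m$ numbers $j\in\{1,\dots,m+d\}-J_d$, let $Y_j$ be the part of $Y$ with owners in $J_d\cup\{j\}$. These functions cover $Y$. So for some $j$ the clopen set
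$$S_j=\{\omega\in S:g_\omega\text{ does not fit }Y_j\}$$
has measure at least $(q-2\eta)/m$.

Put $Z_{d+1}=Z_d\cup Y_j$ and $Q_{d+1}=Q_d\cup S_j$, and let $\sigma_{d+1}$ extend $\tau$ by a listing of $Y_j$. Then $J_{d+1}=J_d\cup\{j\}$, the target $\psi_{d+1}$ is admissible, and (II) holds.

**Conclusion.** Case 1 occurs at most $1/\eta$ times, so some round reaches $d=n-m$. On a doubletext for $\psi_{n-m}$ which extends $\sigma_{n-m}$, every $\omega\in Q_{n-m}$ fails. Therefore
$$1-q\ \ge\ (n-m)(q-2\eta)/m .$$
Letting $\eta\to0$ gives $q\le m/n$.

For a team of $n'$, take $\eta<1/n'$. Then $S$ has at least $m'$ members, and in Case 2 none of their hypotheses fits $Y$. So $S_j$ can be chosen with at least $\lceil m'/m\rceil$ members. Hence at least $(n-m)\lceil m'/m\rceil$ members fail. ∎

**Theorem 17** *Parts* (e), (f) *and* (g) *of Theorem 5 hold, with witnesses in* Sd.

**Proof.** The inclusions are immediate or follow from Proposition 10.

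For the non-inclusions in (e) and (f), use the team of Proposition 15 in every column. If $M_x$ is a machine of the kind to be defeated, Proposition 16 provides an admissible target $\psi_x$ on which its restriction fails. Proposition 11 turns these targets into the required class in $\mathrm{Consv}[m,n]$. For real $p<q$, choose $m/n$ with $p\le m/n<q$.

For (g), let $x$ enumerate all pairs consisting of a program $M_x$ and a number $k_x\ge1$. In column $x$, use the team $N_x$ of Proposition 15 with
$$n=2^{x+1}k_x,\qquad m=n-k_x .$$
Suppose that $M_x$ is a conservative team of $k_x$. Since $k_x-1<n-m$, Proposition 16 with $m'=1$ gives an admissible $\psi_x$ with a doubletext on which every member of its restriction fails. The resulting class $\mathcal C$ lies in no $\mathrm{Consv}[1,k]$, and hence in no $\mathrm{Consv}[m',n']$.

Outside a set of $\omega$ of measure $2^{-x-1}$, the machine $N_x^\omega$ succeeds on all doubletexts for $\psi_x$. Given $s$, replace each $N_x$ with $x<s$ for which $\psi_x$ was chosen by a machine which always outputs an index of $\psi_x$. Proposition 11 then gives a conservative machine which, with probability at least $1-2^{-s}$, succeeds on all doubletexts for all pairs from $\mathcal C$ simultaneously.

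So $\mathcal C\in\mathrm{Consv}\langle p\rangle$ for all $p<1$. For almost every $\omega$, one of these machines, run with oracle $\omega$, is a conservative sep-identifier for $\mathcal C$.

Finally, applying Proposition 11 to the set-driven machines of Proposition 15 shows that all these classes belong to Sd. This completes the proof of Theorem 5. ∎
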